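# RoPE Distinguishes Positions up to Shannon Capacity, Provably

Claude

*Autonomous unpublished manuscript*

## Abstract

How many positions can a head with Rotary Positional Embedding (RoPE) tell apart when its query is noisy? We determine the exact exponent. A head with $h$ rotary planes and base $B$ is an error-correcting code for position, of rate $(\log B)/h$. We prove that this code attains Shannon capacity whenever the frequency ratio $\theta=B^{-1/h}$ tends to a transcendental limit. No other assignment of rotation angles to positions, learned or designed, has a better exponent. The arithmetic condition is needed: every fixed algebraic ratio falls short of capacity.

The same optimality has a cost for tokens. For random queries and keys, the high-frequency planes produce the deepest token inversion that any rotations of those planes could produce. We compute this depth and obtain a limit law for the distance of the first inversion. The proofs treat the actual RoPE angles inside the context window, with no independence assumption on them.

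## 1 Introduction

RoPE (Su et al., 2021) records a distance $m$ in the angles $m,m\theta,m\theta^2,\dots$. Du et al. (2026) model the resulting attention score as a normal random variable and use this model to estimate how often a head confuses two positions or two tokens. The model rests on a heuristic they call *pseudo independence*: the fast angles behave like independent uniform variables.

Their indexing experiment calls for more than a pairwise estimate. To retrieve the entry at a given position, a head must rank that position above all the others. In a context of length $M$, this depends on events of probability about $1/M$. Independence is doubtful at that level, because all the angles are functions of one integer with only $M$ values. So we ask: *can a geometric sequence of frequencies single out a position as well as the best possible choice of angles?*

It can, and the same fact determines when tokens are confused.

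- **Positions (§3).** A query aimed at one position through Gaussian noise has a critical base $e^{hC}$, where $C$ is a channel capacity. Below this base, $M^{o(1)}$ positions outrank the target. For almost every ratio, the top score is even within $O(1)$ tokens of the target. Above it, an explicit power of $M$ positions outrank the target, and no choice of angles improves the exponent at full context length.
- **Tokens (§4).** We find the margin that one key needs in order to stay ahead of another throughout the context. For unrelated keys, the first inversion occurs at distance $\exp(\Theta(\sqrt{\log B}))$.
- **Arithmetic (§5).** A fixed ratio attains capacity at every noise level if and only if it is transcendental.

## 2 RoPE as a Code

### 2.1 Background

Identify each rotary plane with $\mathbb C$, and let $R_t$ multiply plane $n$ by $e^{it\theta^n}$. For a query $q$ and a key $k$, put $y_n=q_n\bar k_n=a_ne^{-i\phi_n}$. The **RoPE product** is

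$$S(m)=\langle q,R_mk\rangle=\operatorname{Re}\sum_{n=0}^{h-1}y_ne^{-im\theta^n}=\sum_{n=0}^{h-1}a_n\cos(m\theta^n+\phi_n).$$

The **rate** is $\rho=\log(1/\theta)=(\log B)/h$, with natural logarithms. In a context of length $M\le B$, the first $\lambda=\lceil(\log M)/\rho\rceil$ planes are **fast** and the others are **slow**. We write $S_\lambda$ for the sum over the fast planes.

A **long-context limit** is any sequence of triples $(h,B,M)$ with

$$M\le B,\qquad M\to\infty,\qquad \theta\to\theta_0=e^{-\rho_0}\in(0,1).$$

Integer bases are allowed. By Lindemann's theorem, $\theta_0$ is transcendental whenever $\rho_0$ is rational. One example is $B=\lceil e^{h/5}\rceil$. For comparison, Llama 3.1 has $\rho\approx0.205$.

### 2.2 Key Insight: Lost Information Reappears at Coarser Scales

Let $\pi$ be a rotation-invariant probability law on $\mathbb C\setminus\{0\}$ with a finite exponential moment, and let $s>0$. Define

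$$b(x)=\frac1{2\pi}\int_0^{2\pi}e^{x\cos\phi}\,d\phi,\qquad w(z)=\frac{e^{s\operatorname{Re}z}}{b(s|z|)},\qquad P=w\pi,\qquad C=\mathbb E_P\log w.$$

The **phase channel** $(\pi,s)$ sends an angle $\alpha$ to $e^{i\alpha}z$, where $z\sim P$. Its capacity is $C$.

**Proposition 1.** *Let $m^*$ be uniform on $\{0,\dots,M-1\}$ and let $y=R_{m^*}z$, where the $z_n\sim P$ are independent of each other and of $m^*$. In a long-context limit with $\theta_0$ transcendental, the mutual information satisfies*

$$I(m^*;y_0,\dots,y_{\lambda-1})=\big(\min\{C,\rho_0\}+o(1)\big)\lambda.$$

Appendix A gives the proof. The idea is that a block of $n$ planes carries exactly $nC$ nats about position, summed over all distance scales. This is where transcendence is used. If the block delivers substantially less at its own wavelengths, the remainder must concern coarser scales. Shifting a block only rescales distance, so we can place many disjoint blocks with their remainders at one common scale. Together they resolve that scale almost perfectly, and their shifts resolve almost every other scale. Hence either the planes are used to capacity or nearly all of the position is recovered.

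## 3 RoPE Distinguishes Positions up to Capacity

Fix a signal strength $\mu>0$. A **pointing query** is

$$q=\mu R_{m^*}k+g,$$

where the target $m^*$ is uniform in the context, $g$ is standard Gaussian in $\mathbb R^{2h}$, and $m^*,k,g$ are independent. The key coordinates $k_n$ are i.i.d., nonzero and sub-Gaussian, with $\mathbb E|k_n|^2=1$. This includes Gaussian keys and keys with equal norms in all planes.

Put $r_n=|k_n|$. Then $y=R_{m^*}z$, where

$$z_n=\mu r_n^2+r_n\xi_n$$

and the $\xi_n$ are independent standard Gaussians in $\mathbb R^2$. The density of $z_n$ is $e^{\mu\operatorname{Re}z}$ times a radial function. This is therefore a phase channel with $s=\mu$ and

$$C=C(\mu)=\mu^2-\mathbb E\log b(\mu|z_0|).$$

### 3.1 The Critical Base

The **rank** of the target is $N=\#\{0\le m<M:S(m)\ge S(m^*)\}$.

**Theorem 1.** *In a long-context limit with $\theta_0$ transcendental,*

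$$\frac{\log N}{\log M}\longrightarrow\max\Big\{0,\,1-\frac{C}{\rho_0}\Big\}\quad\text{in probability.}$$

**Theorem 2.** *Replace the angles $m\theta^n$, in both the query and the score, by any table $\alpha_n(m)$ with $n<h$ and $m<M$. For every $\varepsilon>0$, we have $N\ge Me^{-(C+\varepsilon)h}$ with probability tending to $1$ as $h\to\infty$, uniformly in $M$ and the table.*

Both are proved in Appendix B.1. Theorem 2 is the usual converse of channel coding, and Theorem 1 says that RoPE meets it. At $M=\lfloor B\rfloor$, the rank is $\max\{1,Be^{-hC}\}$ up to a factor $e^{o(h)}$. A schedule with one parameter thus matches the best table of $hM$ free angles.

### 3.2 Locating the Target

A small rank still allows a few distant competitors. For almost every ratio, these disappear too.

**Theorem 3.** *There is a set $\mathcal E\subset(0,1)$ of Hausdorff dimension zero with the following property. Fix $\theta\notin\mathcal E$ and suppose that $\rho<C$. There are $c,c'>0$ such that, for all $h$, $M\le\theta^{-h}$ and $L\ge1$,*

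$$\Pr\big[S(m)\ge S(m^*)\text{ for some }0\le m<M\text{ with }|m-m^*|\ge L\big]\le c'L^{-c}.$$

The proof is in Appendix B.2. The bound does not depend on the context length.

## 4 RoPE Inverts Tokens as Deeply as Possible

For one query and two keys, $D(m)=S_1(m)-S_2(m)$ is the RoPE product of $q$ and $k_1-k_2$. A **token inversion** occurs at $m$ if $D(m)D(0)<0$.

In this section the coefficients $y_n$ of $D$ are i.i.d. with a law $\pi$ as in §2.2. Examples are independent Gaussian $q,k_1,k_2$, and equal amplitudes with uniform phases. Put

$$\sigma^2=\tfrac12\mathbb E|y_0|^2,\qquad \Lambda(s)=\mathbb E\log b(s|y_0|),\qquad v=\min_{s>0}\frac{\rho_0+\Lambda(s)}s.$$

**Theorem 4.** *In a long-context limit with $\theta_0$ transcendental,*

$$\frac1\lambda\min_{0\le m<M}D_\lambda(m)\longrightarrow-v\quad\text{in probability.}$$

*For any other fixed table of angles on these $\lambda$ planes, the minimum is at least $-(v+o_P(1))\lambda$.*

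So the slow planes must supply a margin of $(v/\rho_0+o(1))\log M$ to preserve a ranking across the context. Unrelated keys have a margin of order $\sqrt h$, which runs out early.

**Theorem 5.** *Let $T$ be the first distance at which a token inversion occurs. If $h\to\infty$ and $\theta\to\theta_0$, with $\theta_0\in(0,1)$ transcendental, then*

$$\frac{\log T}{\sqrt{\log B}}\ \Longrightarrow\ \frac{\sigma\sqrt{\rho_0}}{v}\,|G|,\qquad G\sim N(0,1).$$

Both are proved in Appendix B.3. The constant in Theorem 5 tends to $1/\sqrt2$ as $\rho_0\to0$. As an illustration only, this value and $B=500{,}000$ give a median of about six tokens. Du et al. observe a first inversion within ten tokens in their Llama case study.

| Objective | Threshold | For small $\rho_0$ | Effect of a larger base |
|---|---|---|---|
| Locate a position | signal with $C(\mu)=\rho_0$ | $\sqrt{2\rho_0}$ | harder |
| Preserve a token ranking | margin $(v/\rho_0)\log M$ | $\sigma\sqrt{2/\rho_0}\,\log M$ | easier |

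> **Takeaways.** RoPE spreads positions over its rotary planes as efficiently as any code. This makes a target easy to locate, and it also brings some distance close to the worst alignment for a pair of keys. The base exchanges one cost for the other. At small rates, the product of the two thresholds is asymptotic to $2\sigma\log M$.

## 5 Does the Arithmetic of the Base Matter?

Du et al. note that some bases give rationally dependent frequencies, and argue that the resulting covariances are negligible. The dependence does affect the rank of a target.

**Theorem 6.** *Fix an algebraic $\theta\in(0,1)$ and a pointing query. There is $\delta>0$ such that $N\ge M^{1-(C-\delta)/\rho}$ with probability tending to $1$ as $M\to\infty$ with $M\le B$.*

See Appendix B.1. The conclusion of Theorem 1 therefore fails for such $\theta$ whenever $C\le\rho$. This covers their example $\theta=2^{-1/2}$, and the ratio $10^{-1/16}$ given by $B=10^4$ and $h=64$.

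## 6 Conclusion and Discussion

For a transcendental ratio, treating the fast angles as independent gives the correct exponent for the rank of a target and the correct depth for the worst token inversion. Changing the frequencies cannot improve the positional exponent at full context length. In this model, a better exponent requires more planes, a less noisy query, or a mechanism other than planar rotations.

## Limitations

**Random vectors.** We study one head in exact arithmetic, with i.i.d. planes. The results concern the ranking of a target, and are consistent with frequent aliasing among other positions. They make no claim about every trained head.

**Finite sizes.** Proposition 1 comes with no convergence rate, and the loss $\delta$ in Theorem 6 may be tiny. The results do not rank particular bases at $h=64$.

**Exact localization.** The set $\mathcal E$ is not explicit. We do not know whether Theorem 3 holds for every transcendental ratio.

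## A RoPE Attains the Information Bound

Fix a phase channel. We allow planes of any integer index $n$, with frequency $\theta^n$. For finite $A\subset\mathbb Z$, let $z_A\sim P^A$ and $W_A(z)=\prod_{n\in A}w(z_n)$. Integrals and norms over $\mathbb C^A$ use $\pi^A$. Note that $|\log w(z)|\le2s|z|$.

For a real random variable $U$ independent of $z_A$, the output $R_Uz_A$ has density $p(y)=\mathbb E\,W_A(R_{-U}y)$. Hence

$$\mathcal I_A(U):=I(U;R_Uz_A)=|A|C-\int p\log p.\tag{1}$$

This is a concave, translation-invariant function of the law of $U$, and it is at most $|A|C$. Mutual information is at most the mean relative entropy to any fixed output law. Taking that law to be $P^A$ gives

$$\mathcal I_A(U)\le s\,\mathbb E_P[\operatorname{Re}z]\sum_{n\in A}\mathbb E(1-\cos U\theta^n)\le \frac s2\,\mathbb E|z|\;\mathbb EU^2\sum_{n\in A}\theta^{2n}.\tag{2}$$

Let $G$ be standard normal. Define the fraction of variance that $A$ explains at distance scale $e^\ell$:

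$$f_A(\ell)=\operatorname{Var}\big(\mathbb E[G\mid R_{e^\ell G}z_A]\big).$$

Thus $1-f_A(\ell)$ is the least mean squared error in estimating $G$. From the definition,

$$0\le f_A\le1,\qquad f_A\le f_{A'}\ \text{ if }A\subset A',\qquad f_{A+j}(\ell+j\rho)=f_A(\ell).\tag{3}$$

### A.1 The Area Identity

**Lemma 1.** *We have $\mathcal I_A(e^\ell G)=\int_{-\infty}^\ell f_A$. If $\theta$ is transcendental, then $\int_{-\infty}^{\infty}f_A=|A|C$.*

*Proof.* Let $p_\tau$ be the density of $R_{\sqrt\tau G}z_A$. A prime denotes differentiation along the rotation: $p'(y)=\partial_t\,p(R_{-t}y)|_{t=0}$. For fixed moduli $|y_n|$, these densities are smooth and positive on a compact torus. All differentiations and integrations by parts, here and in Lemma 2, are performed on that torus and then averaged over the moduli.

Differentiating the Gaussian kernel gives $p_\tau'/p_\tau=\mathbb E[G\mid y]/\sqrt\tau$. Therefore

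$$\int\frac{(p_\tau')^2}{p_\tau}=\frac{f_A(\tfrac12\log\tau)}{\tau}.\tag{4}$$

We also have $\partial_\tau p_\tau=p_\tau''/2$. Integration by parts gives de Bruijn's identity,

$$-\partial_\tau\int p_\tau\log p_\tau=\frac12\int\frac{(p_\tau')^2}{p_\tau}.$$

Substitute $\tau=e^{2\ell}$ and use (1). The information tends to zero as $\ell\to-\infty$ by (2), which proves the first claim.

On each torus, the Fourier coefficient of $p_\tau$ at $c\in\mathbb Z^A$ is that of $W_A$ multiplied by $\exp(-\tau(\sum_nc_n\theta^n)^2/2)$. If $\theta$ is transcendental, this factor tends to zero for every $c\ne0$. So $p_\tau\to1$ uniformly on the torus as $\tau\to\infty$. The torus average of $p_\tau\log p_\tau$ lies in $[0,2s\sum_n|y_n|]$. Dominated convergence in (1) proves the second claim. ∎

### A.2 Many Weak Observations Resolve a Scale

**Lemma 2.** *For every $\eta>0$ there is $V=V(\eta,\rho)$ with the following property. If finitely many disjoint finite sets $A_j$ satisfy $\sum_jf_{A_j}(\ell)\ge V$ for some $\ell$, then their union $A$ satisfies $f_A\ge1-\eta$ on some interval of length $\rho$.*

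*Proof.* The function $\sum_jf_{A_j}$ is bounded. Choose $\ell$ at which its value $\Sigma$ is at least $V$ and at least half its supremum. Measure distance in units of $e^\ell$, so that $\ell=0$.

*Smoothness.* Consider one set $A_j$, and put $p=p_1$ and $\psi_j=\sqrt p$. By (4), $\|\psi_j'\|^2=f_{A_j}(0)/4$. With $U\sim N(0,\frac12)$,

$$p(y)=\mathbb E\,p_{1/2}(R_{-U}y),\qquad p''(y)=\mathbb E\big[2U\,p_{1/2}'(R_{-U}y)\big].$$

Cauchy–Schwarz, rotation invariance and (4) give

$$\int\frac{(p'')^2}{p}\le\mathbb E[4U^2]\int\frac{(p_{1/2}')^2}{p_{1/2}}=4f_{A_j}(-\tfrac12\log2).$$

Integration by parts gives $\int p''(p')^2/p^2=\frac23\int(p')^4/p^3$. Expanding the square of $\psi_j''$ then yields

$$\|\psi_j''\|^2=\frac14\int\frac{(p'')^2}p-\frac5{48}\int\frac{(p')^4}{p^3}\le f_{A_j}(-\tfrac12\log2).$$

By the choice of scale, $\sum_j\|\psi_j'\|^2=\Sigma/4$ and $\sum_j\|\psi_j''\|^2\le2\Sigma$.

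Put $d_j(t)=\|\psi_j\circ R_{-t}-\psi_j\|$ and $d^2=\sum_jd_j^2$. Rotations preserve norms, so Taylor's theorem in the direct sum of the $L^2$ spaces gives

$$\tfrac14|t|\sqrt\Sigma\le\tfrac12|t|\sqrt\Sigma-\tfrac12t^2\sqrt{2\Sigma}\le d(t)\le\tfrac12|t|\sqrt\Sigma\qquad(|t|\le\tfrac13).\tag{5}$$

*An estimator.* Given $R_tz_A$ with $t$ unknown, apply a further rotation $R_{G_j}$ to the planes in $A_j$, using independent standard normals $G_j$. The result has the product density $\Pi_t=\prod_j\psi_j^2\circ R_{-t}$. We have

$$\int\sqrt{\Pi_t\Pi_{t'}}=\prod_j\Big(1-\tfrac12d_j(t-t')^2\Big),$$

which lies between $1-d(t-t')^2/2$ and $e^{-d(t-t')^2/2}$. The lower bound shows that the total variation distance between $\Pi_t$ and $\Pi_{t'}$ is at most $d(t-t')$. The upper bound and (5) show that

$$\Pr_{\Pi_t}[\Pi_{t'}\ge\Pi_t]\le e^{-\Sigma(t-t')^2/32}\qquad(|t-t'|\le\tfrac13).$$

Let $\hat t$ maximize the likelihood over the grid $\Sigma^{-1}\mathbb Z\cap[-\frac16,\frac16]$. For $\Sigma\ge2$, this grid has at most $\Sigma$ points. Given $|t|\le\frac16$, replace $t$ by a grid point within $1/\Sigma$ and take a union bound. This gives

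$$\Pr_{\Pi_t}\big[|\hat t-t|>2\Sigma^{-1/3}\big]\le\Sigma^{-1/2}+\Sigma e^{-\Sigma^{1/3}/32}.$$

Now take $t=uG$ with $\Sigma^{-1/4}\le u\le e^\rho\Sigma^{-1/4}$. As $\Sigma\to\infty$, we have $\Pr[|t|>\frac16]\to0$. Hence $\hat t/u-G\to0$ in probability, uniformly in $u$ and in the sets $A_j$. Clipping $\hat t/u$ to $[-L,L]$ gives mean squared error at most $\mathbb E(|G|-L)_+^2+o(1)$. Choose $L$, and then $V$, to make this at most $\eta$. Randomized estimators cannot beat the conditional mean, so $f_A(\log u)\ge1-\eta$ throughout this range. ∎

### A.3 Every Plane or Every Scale Is Used

Put $F_n(\theta)=\int_0^{n\rho}f_{[0,n)}$, where intervals in subscripts are sets of integers.

**Lemma 3.** *If $\theta$ is transcendental, then $F_n/n\to\min\{C,\rho\}$.*

*Proof.* Lemma 1 and (3) give $F_n\le n\min\{C,\rho\}$. We are done if $F_n/n\to C$. Otherwise there is $\varepsilon>0$ such that $F_n\le(C-2\varepsilon)n$ for infinitely many $n$. We show that then $F_n/n\to\rho$.

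Fix an integer $n_0\ge0$. The total area under $f_{[0,n)}$ is $nC$. The area over $(-\infty,0]$ is $O(1)$ by (2), and the area over $[n\rho,(n+n_0)\rho]$ is at most $n_0\rho$. So some large $n$ satisfies

$$\varepsilon n<\int_{(n+n_0)\rho}^\infty f_{[0,n)}=\sum_{i\ge n+n_0}\int_0^\rho f_{[-i,\,n-i)},$$

where the equality uses (3). Some residue class of $i$ modulo $n$ contributes more than $\varepsilon$, and so does a finite part of that class. The corresponding blocks $[-i,n-i)$ are disjoint and lie below $-n_0$.

Repeat this construction, each time taking $-n_0$ below all indices already used. After more than $V\rho/\varepsilon$ rounds, we have finitely many disjoint blocks with $\int_0^\rho\sum_jf_{A_j}>V\rho$. Lemma 2 supplies a finite set $A$ and an interval $J$ of length $\rho$ on which $f_A\ge1-\eta$.

Now let $n$ be arbitrary. For all but $O(1)$ integers $j\in[0,n)$, we have both $A+j\subset[0,n)$ and $J+j\rho\subset[0,n\rho]$. By (3),

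$$F_n\ge(1-\eta)\rho n-O(1).$$

Since $\eta$ is arbitrary, $F_n/n\to\rho$. ∎

*Proof of Proposition 1.* Write $\mathcal I=\mathcal I_{[0,\lambda)}$. The upper bound follows from $\mathcal I(m^*)\le\min\{\lambda C,\log M\}$.

For fixed $K$, (3) gives $F_\lambda(\theta)\ge\lfloor\lambda/K\rfloor F_K(\theta)$. Moreover,

$$F_K(\theta)=\mathcal I_{[0,K)}(\theta^{-K}G)-\mathcal I_{[0,K)}(G)$$

is continuous in $\theta$, by dominated convergence in (1). Lemma 3 at $\theta_0$ therefore gives $\liminf F_\lambda(\theta)/\lambda\ge\min\{C,\rho_0\}$.

It remains to pass from Gaussian distances to integer distances. Let $U=\theta^{-\lambda}G$ and $U_0=m^*+U_1$, where $U_1$ is uniform on $[0,1)$ and $G,m^*,U_1$ are independent. Write $U+U_0=MQ+U_0'$ with $Q\in\mathbb Z$ and $U_0'\in[0,M)$. Both $U_0$ and $U_0'$ are uniform on $[0,M)$. Since $\theta^{-\lambda}\le M/\theta$, the integer $Q$ has bounded second moment, and hence bounded entropy $H(Q)$. Then

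$$F_\lambda\le\mathcal I(U)\le\mathcal I(U+U_0)\le H(Q)+\mathcal I(U_0)\le H(Q)+\mathcal I(m^*)+\mathcal I(U_1).$$

The second inequality uses concavity and translation invariance. The third uses the same properties after conditioning on $Q$. The fourth is the inequality $I(m^*,U_1;y)\le I(m^*;y\mid U_1)+I(U_1;y\mid m^*)$ for independent inputs. Finally, $\mathcal I(U_1)=O(1)$ by (2). ∎

Write $W=W_{[0,\lambda)}$ and define

$$Z=\sum_{m=0}^{M-1}W(R_{-m}y)=\frac{\sum_{m<M}e^{sS_\lambda(m)}}{\prod_{n<\lambda}b(s|y_n|)}.$$

**Corollary 1.** *In the setting of Proposition 1, $\lambda^{-1}\log Z\to\max\{C,\rho_0\}$ in probability.*

*Proof.* The fast coordinates of $y$ have density $Z/M$. By (1) and Proposition 1,

$$\mathbb E\log Z=\log M+\lambda C-\mathcal I(m^*)=(\max\{C,\rho_0\}+o(1))\lambda.$$

We have $Z\ge W(z)$, and $\lambda^{-1}\log W(z)\to C$ in $L^1$. Also $\Pr[Z/M\le e^{-x}]\le e^{-x}$, because $Z/M$ is the density. So the negative part of $\lambda^{-1}\log Z-\max\{C,\rho_0\}$ tends to zero in $L^1$. Its mean tends to zero as well, so its positive part does too. ∎

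## B Proofs of the Theorems

We use two elementary estimates.

**Slow planes.** For $|t|\le\theta^{-n_0}$,

$$\sum_{n\ge n_0}|z_n|\,|e^{it\theta^n}-1|\le X_{n_0}:=\sum_{n\ge n_0}|z_n|\theta^{n-n_0},\tag{6}$$

where $(z_n)$ is extended to an infinite i.i.d. sequence. By Jensen's inequality, $X_{n_0}$ has an exponential moment that is bounded uniformly in $n_0$ and in $\theta$ near $\theta_0$.

**Concentration.** Suppose that $|\Phi(z)-\Phi(z')|\le2\sum_{n<\lambda}|z_n-z_n'|$, and that the $z_n$ are i.i.d. with an exponential moment. For each $\eta>0$ there is $c>0$, independent of $\Phi$ and $\lambda$, such that

$$\Pr[|\Phi-\mathbb E\Phi|>\eta\lambda]\le2e^{-c\lambda}.\tag{7}$$

Indeed, the $n$th Doob martingale difference is at most $2(|z_n|+\mathbb E|z_0|)$ in absolute value. Its conditional moment generating function is therefore $e^{O(u^2)}$ at small $u$, and Chernoff's bound applies.

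### B.1 The Rank of the Target

Given the target $m$, the vector $y\in\mathbb C^h$ has density $p_m(y)=e^{\mu S(m)}/\prod_{n<h}b(\mu|y_n|)$. The following is a list version of the Verdú–Han (1994) bound. For any density $p^*$, real $\gamma$ and $N_0>0$,

$$\Pr[N\le N_0]\le\Pr\big[p_{m^*}(y)>e^\gamma p^*(y)\big]+\frac{N_0e^\gamma}M.\tag{8}$$

To prove it, note that for each $y$ at most $N_0$ positions have rank at most $N_0$. Sum $p_m(y)/M$ over those that also satisfy $p_m(y)\le e^\gamma p^*(y)$, and integrate. The result is at most $N_0e^\gamma/M$. This argument works for every table of angles.

*Proof of Theorem 2.* Take $p^*=1$. Then $\log p_{m^*}(y)=\sum_{n<h}\log w(z_n)=hC+o_P(h)$, and its law does not depend on the table or on $M$. Apply (8) with $\gamma=(C+\varepsilon/2)h$ and $N_0=Me^{-(C+\varepsilon)h}$. ∎

*Proof of Theorem 1.* Take $p^*(y)=\prod_{\lambda\le n<h}w(y_n)$. By (6),

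$$\log\frac{p_{m^*}(y)}{p^*(y)}\le\log W(z)+\mu X_\lambda=\lambda C+o_P(\lambda).$$

So (8) gives $\log N\ge(\rho_0-C-o_P(1))\lambda$. Also $N\ge1$. In the other direction, (6) and Corollary 1 give

$$N\le\sum_{m<M}e^{\mu(S(m)-S(m^*))}\le e^{\mu X_\lambda}\frac Z{W(z)}=\exp\big((\max\{0,\rho_0-C\}+o_P(1))\lambda\big).$$

The theorem follows because $\log M=(\rho_0+o(1))\lambda$. ∎

*Proof of Theorem 6.* Choose a nonzero $c\in\mathbb Z^K$ with $\sum_{j<K}c_j\theta^j=0$. For every $m$, any $K$ consecutive RoPE angles lie in the closed subgroup

$$\Gamma=\{x\in(\mathbb R/2\pi\mathbb Z)^K:c\cdot x=0\}.$$

Let $\overline W$ be the average of $W_{[0,K)}$ over rotations in $\Gamma$. The function $\prod_j(z_j/|z_j|)^{c_j}$ is $\Gamma$-invariant and has mean zero under $\pi^K$. It has positive mean under $P^K$, because all Fourier coefficients of $e^{x\cos\phi}$ are positive for $x>0$. It has that same mean under $\overline W\pi^K$. Hence $\overline W\not\equiv1$, and

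$$2K\delta:=\mathbb E_{P^K}\log\overline W=\int\overline W\log\overline W>0.$$

Let $p^*$ be the product of $\overline W$ over $\lfloor\lambda/K\rfloor$ disjoint consecutive blocks of fast planes, multiplied by $\prod_{\lambda\le n<h}w(y_n)$. On each block, $\overline W(y)=\overline W(z)$. The law of large numbers and (6) give

$$\log\frac{p_{m^*}(y)}{p^*(y)}\le(C-2\delta+o_P(1))\lambda.$$

Apply (8) with $\gamma=(C-\frac32\delta)\lambda$ and $N_0=M^{1-(C-\delta)/\rho}$. ∎

### B.2 Localization

We use the Erdős–Kahane theorem, in the form given by Shmerkin (2014, Proposition 2.2):

> For every $\theta\in(0,1)$ outside a set of Hausdorff dimension zero, there is $\kappa>0$ such that, for all large $n$ and all $x\in[1,1/\theta]$, at least $\kappa n$ of the numbers $x\theta^{-i}$, $0\le i<n$, are at distance at least $\kappa$ from $\mathbb Z$.

Let $\mathcal E$ consist of this exceptional set together with the algebraic numbers in $(0,1)$.

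*Proof of Theorem 3.* Since $C(\mu)$ is continuous, we can choose $0<\mu'<\mu$ with $C(\mu')>\rho$. Put $z_n'=\mu'r_n^2+r_n\xi_n$. For large $j$, let $\lambda=\lceil j\log2/\rho\rceil$ and

$$Y=\max_{t\in\mathbb Z,\ |t|\le2^{j-2}}\ \sum_{n<\lambda}\operatorname{Re}\big(z_n'(e^{-it\theta^n}-1)\big)\ge0.$$

Apply Corollary 1 with signal $\mu'$ in an auxiliary context of length $2^j$. With probability $1/2$, independently of $z'$, its target lies in the middle half. On that event, $e^{\mu'Y}\le Z/W(z')=e^{o_P(\lambda)}$. Thus $Y/\lambda\to0$ in probability. By (7), $\mathbb EY=o(\lambda)$, and $\Pr[Y>\eta\lambda]$ is exponentially small in $\lambda$ for every fixed $\eta>0$.

Consider the shell $2^{j-3}<|t|\le2^{j-2}$. Write $|t|/2\pi=x\theta^{-(n_1-1)}$ with $x\in[1,1/\theta]$, so that $\lambda-O(1)\le n_1\le\lambda$. The Erdős–Kahane theorem gives a constant $c_0>0$ such that at least $c_0\lambda$ indices $n<\lambda$ satisfy $1-\cos t\theta^n\ge c_0$.

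Choose $r_*>0$ with $\Pr[r_0<r_*]<c_0/4$. Except with exponentially small probability, at most $c_0\lambda/2$ indices $n<\lambda$ have $r_n<r_*$. Since $z_n=z_n'+(\mu-\mu')r_n^2$, every $t$ in the shell with $|t|<M$ then satisfies

$$S(m^*+t)-S(m^*)\le Y-\tfrac12(\mu-\mu')r_*^2c_0^2\lambda+X_{\min\{h,\lambda\}}.$$

Here (6) accounts for the planes between $h$ and $\lambda$, whichever is larger. The right side is negative except with probability $O(2^{-cj})$, for some $c>0$ independent of $h$ and $M$. Sum over the shells with $2^{j-2}\ge L$, and enlarge $c'$ to cover small $L$. ∎

### B.3 Token Inversion

*Proof of Theorem 4.* By symmetry, it suffices to study $\Phi=\max_{m<M}D_\lambda(m)$.

The channel $(\pi,s)$ has capacity $C_s=s\Lambda'(s)-\Lambda(s)$. This is the mean relative entropy of the density $e^{s|y_0|\cos\phi}/b(s|y_0|)$ with respect to the uniform law on the circle. It increases continuously from $0$ to $\infty$, so we can choose $s$ with $C_s=\rho_0$. The derivative of $(\rho_0+\Lambda(s))/s$ is $(C_s-\rho_0)/s^2$. Hence this $s$ is the minimizer, and

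$$v=\Lambda'(s)=\mathbb E_P\operatorname{Re}z.$$

Under $\pi^\lambda$, we have $\mathbb EZ=M$ for any table of angles. Markov's inequality and the law of large numbers give

$$s\Phi\le\log Z+\sum_{n<\lambda}\log b(s|y_n|)\le(\rho_0+\Lambda(s)+o_P(1))\lambda.$$

This proves the upper bound on $\Phi$ for every table.

For the lower bound, fix $\eta,\varepsilon>0$ and consider the event

$$\Omega=\{\Phi\ge(v-\eta)\lambda,\ \ Z/M\le e^{\varepsilon\lambda}\}.$$

Suppose first that $y=R_{m^*}z$ with $z\sim P^\lambda$. Then $\Phi\ge\sum_{n<\lambda}\operatorname{Re}z_n$. By the law of large numbers and Corollary 1, $\Omega$ has probability tending to $1$. This law of $y$ has density $Z/M$, so $\pi^\lambda(\Omega)\ge\frac12e^{-\varepsilon\lambda}$ for large $\lambda$.

Take $\varepsilon$ smaller than the constant $c$ that (7) assigns to $\eta$. Then (7) forces $\mathbb E_{\pi^\lambda}\Phi\ge(v-2\eta)\lambda$. Applying (7) once more gives $\Phi\ge(v-3\eta)\lambda$ with probability tending to $1$. ∎

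*Proof of Theorem 5.* Fix $x>0$ and take $M=\lceil e^{x\sqrt h}\rceil$. Then $M\le B$ for large $h$, and $\lambda\sim x\sqrt h/\rho_0$. By (6), uniformly for $m<M$,

$$D(m)=D(0)-D_\lambda(0)+D_\lambda(m)+O_P(1).$$

Also $D_\lambda(0)=O_P(\sqrt\lambda)$. Applying Theorem 4 to both $D$ and $-D$ gives

$$\min_{m<M}\operatorname{sgn}(D(0))\,D(m)=|D(0)|-\frac{vx}{\rho_0}\sqrt h+o_P(\sqrt h).$$

By the central limit theorem, $D(0)/\sqrt h\Rightarrow\sigma G$. Hence $\Pr[T\ge M]\to\Pr[\sigma|G|>vx/\rho_0]$. The result follows from $\log B\sim\rho_0h$. ∎

## C Related Works

**RoPE and context length.** The two objectives, token inversion and the pseudo-independence heuristic come from Du et al. (2026). Wu et al. (2026) prove finite-window mean and variance bounds for arbitrary amplitudes, and derive a conditional context limit. Zilberman and Rosset (2026) compute moments as the distance tends to infinity at a fixed base. These results do not control events of probability $1/M$ within a window $M\le B$. Men et al. (2024) use a noisy copy of the query as a key to bound the base through expected scores, and Liu (2026) bounds the base through phase modulation and precision. Barbero et al. (2025) and Jerad et al. (2026) study heads that point to an offset without query noise. We know of no earlier capacity theorem for RoPE.

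**Codes made of phases.** Geometric expansion underlies the analog codes of Chen and Wornell (1998) and Vaishampayan and Costa (2003). Sreenivasan and Fiete (2011) interpret grid-cell phases as an error-correcting code for location.

**Sources of the method.** Proving capacity through an area identity and symmetry follows Kudekar et al. (2017). Combining many weak observations is central to Abbe and Sandon (2023). Lemma 1 adapts de Bruijn's identity, and Lemma 2 uses the classical Hellinger analysis of maximum likelihood. The transfer from a planted law in Appendix B.3 is a standard device (Achlioptas and Coja-Oghlan, 2008).

**Transcendental ratios.** The search for missing information at distant scales is inspired by the dimension theory of self-similar measures (Hochman, 2014; Varjú, 2019; OpenAI, 2026), although we use none of those theorems. Aistleitner et al. (2025) find a related distinction between algebraic and transcendental ratios in the cumulants of lacunary sums.
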